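# Identifiable Support Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether aligning the supports of two domains suffices to transfer labels between them. The target is the image of the source under an unknown map, followed by an arbitrary change of density, which includes label shift. The domains need not overlap. We show that if the classes are connected and disjoint, and both the shift and the learned map are gradients of convex functions, then aligned supports force zero target error. This is an instance of a principle valid for all continuous encoders: when support alignment mislabels, exact distribution alignment also mislabels, on a problem with no reweighting at all. We then give a parameter-free algorithm, a two-player game on nearest neighbors. It finds the class correspondence whenever some reweighting of the data would let optimal transport find it in both directions. The algorithm yields a polynomial-time classifier whose sample size is optimal up to a logarithm and whose tolerance to outliers is optimal up to a constant.

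## 1 Introduction

A classifier trained on one domain can serve another once the two are brought into correspondence. Many methods for unsupervised domain adaptation do this by matching distributions (Ganin et al., 2016; Courty et al., 2017), which forces errors when the class proportions differ (Zhao et al., 2019). Wu et al. (2019) therefore required only a bounded density ratio. Tong et al. (2022) required only that the supports agree, as measured by their *symmetric support difference* (SSD).

A weaker constraint keeps the correct solution feasible, but it also admits more incorrect ones. An encoder may align the supports perfectly while placing one class on top of another. Wu et al. (2019) pose the exclusion of such solutions as an open problem, and they exclude them when every target cluster is connected to the source data. Without overlap, the usual source of uniqueness is Brenier's theorem: only one gradient of a convex function pushes a given density to another (Brenier, 1991; McCann, 1995). That theorem is about masses, which support alignment discards. Many such gradients can map one support onto the other, and it is not clear that they agree on anything.

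We show that they agree on the labels. For an example, let the classes be two concentric circles and let the shift be a translation. Put most of the source mass on the right of the circles and most of the target mass on the left. Optimal transport then confuses the classes at every level of relaxation, although both domains are balanced (Proposition 4.2). Yet every gradient of a convex function that aligns the supports sends each circle to the correct one. The same holds for any finite number of connected classes in any dimension.

We make four contributions, with proofs deferred to Appendix A.

1. In Section 2, we show that support alignment identifies labels in every model class that is safe for distribution alignment. For gradients of convex functions, we bound the target error by the SSD divergence alone, with no unobservable error term.
2. In Section 3, we give an algorithm that finds the correspondence between $K$ source clusters and $K$ target clusters. Its number of rounds does not depend on $K$, and its answer can be certified without target labels.
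3. In Section 4, we show that the algorithm succeeds whenever some member of the alignment spectrum of Tong et al. succeeds in both directions, under any choice of weights.
4. In Section 5, we prove an end-to-end guarantee from noisy samples, together with lower bounds.

## 2 Support alignment and target labels

**Notation.** We work in $\mathbb R^d$ and write $\mathbb B(z,r)$ for a closed ball. Source points are denoted by $x$ and target points by $y$. The SSD divergence is

$$\mathcal D_\triangle(p,q)=\mathbb E_{x\sim p}\operatorname{dist}(x,\operatorname{supp}q)+\mathbb E_{y\sim q}\operatorname{dist}(y,\operatorname{supp}p).$$

It vanishes exactly when the supports coincide (Tong et al., 2022, Proposition 2.1). A *Brenier map* is the gradient of a differentiable convex function $\varphi:\mathbb R^d\to\mathbb R$, and is therefore continuous. It is *$L$-regular* if $\varphi-\frac1{2L}|x|^2$ and $\frac L2|x|^2-\varphi$ are convex. Translations are 1-regular, and the inverse of an $L$-regular map is $L$-regular.

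**Assumption 1.** There are $K\ge2$ classes, each with positive probability under the source $p$ and the target $q$. Class $k$ has support $A_k$ in the source and $B_k=T(A_k)$ in the target, where the unknown *shift* $T$ is continuous. The sets $A_k$ are compact, connected and pairwise disjoint, and the sets $B_k$ are pairwise disjoint.

Put $A=\bigcup_kA_k$ and $B=\bigcup_kB_k$, and let $\Delta$ be the least distance between two of the $A_k$. A class with several connected components can be split into them. Nothing relates the densities of $p$ and $q$, either across classes or within a class.

### 2.1 Arbitrary encoders

Zero source error requires an encoder to keep the source classes apart. Our first result describes how such an encoder can fail on the target.

**Theorem 2.1.** *Under Assumption 1, let $F$ and $G$ be continuous encoders for the source and the target, possibly equal. Suppose that the sets $F(A_k)$ are pairwise disjoint and $\mathcal D_\triangle(F_\sharp p,G_\sharp q)=0$. Then $G(B_k)=F(A_{\tau(k)})$ for some permutation $\tau$. If $\tau$ is not the identity, there is a probability measure $\nu$, carried by the sets $A_k$ with $\tau(k)\neq k$, such that*

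$$F_\sharp\nu=G_\sharp(T_\sharp\nu).$$

The pair $(\nu,T_\sharp\nu)$ is an adaptation problem with the same shift and no reweighting. On it, the encoders match the distributions exactly and mislabel every point. So a model class that is safe for distribution alignment on all unweighted problems is safe for support alignment on all reweighted ones. The proof obtains $\nu$ by averaging along an orbit, as in the theorem of Krylov and Bogolyubov (1937).

**Remark 2.1.1.** Call a map *triangular* if its $i$-th coordinate depends only on the first $i$ inputs and is nondecreasing in the $i$-th, as in monotone autoregressive flows. If $F$ is the identity and $T$ and $G$ are triangular, then $\tau$ is the identity (Appendix A.2).

### 2.2 Brenier maps

We now fix the source representation and learn a map $G$ from the target to the source. Let $h_G(y)$ be the index of the set $A_k$ nearest to $G(y)$.

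**Theorem 2.2.** *Under Assumption 1, let $T$ and $G$ be Brenier maps.*

1. *If $\mathcal D_\triangle(p,G_\sharp q)=0$, then $G(B_k)=A_k$ for every $k$.*
2. *Suppose that $T$ is $L$-regular and $G$ is $M$-Lipschitz, with $M\ge1$. Let $\kappa>0$ be a lower bound on the mass that $p$ and $q$ give to balls of radius $\Delta/(4LM)$ centered in their respective supports. If*
$$\mathcal D_\triangle(p,G_\sharp q)<\frac{\kappa\Delta}{4L},$$
*then $h_G$ labels every point of $B$ correctly.*

Such a $\kappa$ exists by compactness, and the condition in statement 2 is met by $G=T^{-1}$. In particular, the target error of $h_G$ is at most $\frac{4L}{\kappa\Delta}\mathcal D_\triangle(p,G_\sharp q)$. This bound has no analogue of the joint-error term of Ben-David et al. (2010).

The proof follows the map $G\circ T$ around the source. This is the iteration of the difference-of-convex algorithm (Pham Dinh and Le Thi, 1997), and it has a potential that strictly increases until a fixed point is reached. Hence it cannot move classes in a cycle.

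Two remarks complete the picture.

**Remark 2.2.1.** Suppose that $p$ and $G_\sharp q$ have densities bounded away from $0$ and $\infty$ on their supports. Theorem 2.1 of Tong et al. (2022) states that their SSD divergence is zero if and only if it is zero after pushing both through the optimal log-loss discriminator. Thus every Brenier map with zero population loss in their Adversarial Support Alignment method labels the target perfectly.

**Remark 2.2.2.** The hypotheses cannot simply be dropped.

- *Gradient structure.* Rotation by $\pi/3$ is strongly monotone, but it permutes the vertices of a regular hexagon cyclically.
- *Both terms of SSD.* Take $T=\mathrm{id}$, $A_1=[0,1]$ and $A_2=[2,3]$. The map $G(y)=0$ makes one term vanish, and $G(y)=3y$ makes the other vanish. Both mislabel.
- *Separation.* If classes touch, even full knowledge of the densities is insufficient, as the next proposition shows.

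**Proposition 2.1.** *Let $p$ have a positive density on an open ball in which the label function $\ell$ is not almost everywhere constant. Then there are 2-regular maps $T,T'$ and a distribution $q$, with the same null sets as both $T_\sharp p$ and $T'_\sharp p$, such that the target labels $\ell\circ T^{-1}$ and $\ell\circ T'^{-1}$ differ with positive $q$-probability.*

## 3 The support alignment game

Theorem 2.2 does not say how to find $G$, and the SSD objective is not convex. We now find the correspondence directly.

Let $X=X_1\sqcup\dots\sqcup X_K$ and $Y=Y_1\sqcup\dots\sqcup Y_K$ be finite sets split into nonempty clusters. Write $i(x)$ and $j(y)$ for the cluster indices. Let $c:X\times Y\to\mathbb R$ be any cost, with range $\Omega=\max c-\min c$.

**Definition 3.1.** For $\gamma>0$, a permutation $\sigma$ is *$\gamma$-aligned* if there are offsets $v:Y\to\mathbb R$ and $u:X\to\mathbb R$ such that, for every $i$,

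$$\min_{y\in Y_{\sigma(i)}}[c(x,y)-v(y)]+\gamma\le\min_{y\notin Y_{\sigma(i)}}[c(x,y)-v(y)]\qquad\text{for all }x\in X_i,\tag{1}$$

$$\min_{x\in X_i}[c(x,y)-u(x)]+\gamma\le\min_{x\notin X_i}[c(x,y)-u(x)]\qquad\text{for all }y\in Y_{\sigma(i)}.\tag{2}$$

It is *aligned* if it is $\gamma$-aligned for some $\gamma>0$.

With zero offsets, (1) and (2) say that the two nearest-neighbor assignments in the SSD divergence respect $\sigma$. The offsets absorb the shift. They are unknown, and there are $K!$ candidates for $\sigma$.

**The game.** A token sits on a data point. The player to move carries it to a point of the other domain and pays the cost of that step to the opponent. The only rule is that the token may not return to the *cluster* it has just left. Algorithm 1 computes $a_t(x,j)$, the net payment over $2t$ moves of a player who starts at $x$ and is initially barred from $Y_j$.

> **Algorithm 1.** Set $a_0(x,j)=0$ for all $x$ and $j$. For $t=1,2,\dots$:
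>
> 1. $\displaystyle b_t(y,i)=\min_{x\notin X_i}\big[c(x,y)-a_{t-1}(x,j(y))\big]$ for all $y$ and $i$.
> 2. $\displaystyle a_t(x,j)=\min_{y\notin Y_j}\big[c(x,y)-b_t(y,i(x))\big]$ for all $x$ and $j$.
> 3. If each $x$ has exactly one $j$ with $a_t(x,j)\ge-2\Omega$, match $X_{i(x)}$ with that $Y_j$ and stop.

Each point needs only its best and second-best cluster, so a round takes $O(|X||Y|)$ operations.

**Theorem 3.1.** *If $\sigma$ is $\gamma$-aligned, then for all $t\ge1$, $x\in X_i$ and $j\ne\sigma(i)$,*

$$a_t(x,\sigma(i))\ge(t-1)\gamma-2\Omega,\qquad a_t(x,j)\le\Omega-t\gamma.$$

*Hence Algorithm 1 returns $\sigma$ within $\lfloor3\Omega/\gamma\rfloor+1$ rounds. In particular, at most one permutation is aligned.*

The idea is that a player who may enter the matching cluster can keep doing so forever. Each such move bars the opponent from the matching cluster, so the opponent must cross to another class and pay $\gamma$ more after correcting for offsets. The offsets cancel along the play, which is why the algorithm does not need them.

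The hypothesis of the theorem can be tested on the data.

**Proposition 3.1.** *Given $\gamma>0$, in $O(|X||Y|(1+\Omega/\gamma))$ operations one can either find a permutation with offsets showing that it is $\gamma/2$-aligned, or correctly report that no permutation is $\gamma$-aligned.*

**Remark 3.1.1.** Algorithm 1 is value iteration for a mean-payoff game. A recent preprint of Comin (2026, Theorem 1), refining an algorithm of OpenAI, computes all values of a mean-payoff game with integer rewards in polynomial time. Given that result, for rational costs one can decide whether an aligned permutation exists, and find it, in polynomial time with no dependence on $\gamma$ (Appendix A.6). Nothing else in this paper uses that result.

## 4 Relation to the spectrum of alignment

Tong et al. (2022) place support alignment at the end of a spectrum of transport problems. For $\beta\in[0,\infty)$, the problem $\mathcal D_W^\beta(p,q)$ of Wu et al. (2019) minimizes the cost over plans whose first marginal is $p$ and whose second marginal is at most $(1+\beta)q$. The value $\beta=0$ gives optimal transport. The value $\beta=\infty$ lets mass go anywhere in the support of $q$.

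**Oracle weights.** Reweighting methods face a circular problem: the right weights depend on the correspondence, which in turn depends on the weights. Say that *transport from $X$ to $Y$ can realize $\sigma$* if there are a tolerance $\beta\in[0,\infty]$ and probability vectors $\hat p>0$ on $X$ and $\hat q\ge0$ on $Y$ such that every optimal plan for $\mathcal D_W^\beta(\hat p,\hat q)$, with cost $c$, is supported on $\bigcup_iX_i\times Y_{\sigma(i)}$. Define transport from $Y$ to $X$ symmetrically, with its own weights and tolerance.

**Proposition 4.1.** *A permutation is aligned if and only if transport can realize it in both directions.*

With Theorem 3.1, this breaks the circle. At most one correspondence can be realized in both directions, however the weights and tolerances are chosen, and Algorithm 1 finds it without knowing them.

**Observed weights.** With the weights that the data supply, the entire spectrum can fail. Let $A_k\subset\mathbb R^2$ be the circle of radius $k$ about the origin, for $k=1,2$. Let $\mu_0$ be the equal mixture of the uniform laws on these circles. Put $T(x)=x+(10,1)$, $x_k=(k,0)$ and $y_k=T(-x_k)$. For $0<\eta\le1/5$, set

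$$p=(1-\eta)\frac{\delta_{x_1}+\delta_{x_2}}2+\eta\,\mu_0,\qquad q=(1-\eta)\frac{\delta_{y_1}+\delta_{y_2}}2+\eta\,T_\sharp\mu_0.$$

Assumption 1 holds with a 1-regular shift, and the classes are balanced in both domains.

**Proposition 4.2.** *For the cost $|x-y|$ or $|x-y|^2$ and every $\beta\in[0,\infty]$, every optimal plan for $\mathcal D_W^\beta(q,p)$ sends mass at least $1/2-3\eta$ to the wrong class. For small $\eta$, the optimal assignment of class conditionals under $W_2$ or $W_2^2$ swaps the two classes.*

## 5 Guarantees from samples

**Problem setting.** We keep the sets $A_k$ and $B_k=T(A_k)$ of Assumption 1, but they now need only be the high-density cores of the classes. Call a distribution $\mu$ *$(r,\kappa)$-concentrated* on a compact set $S$ if

$$\mu(\mathbb B(z,r))\ge\kappa\ \text{ for }z\in S,\qquad\mu(\mathbb B(z,4r))\le\kappa/16\ \text{ whenever }\operatorname{dist}(z,S)>5r.$$

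The second condition is automatic if $\mu$ is supported within distance $r$ of $S$. It also allows tails and diffuse background noise. We observe $n$ independent points from each domain, with labels in the source only. An adversary may then replace up to $\kappa n/16$ points in each domain, including their labels.

**Procedure.**

1. In each domain, keep the points that have at least $\kappa n/4$ sample points within distance $2r$.
2. Cluster the kept points by joining those at distance at most $16r$. Label each source cluster by majority vote.
3. Run Algorithm 1 with $c(x,y)=-\langle x-\bar x,y-\bar y\rangle$, where $\bar x$ and $\bar y$ are any kept source and target points. Transfer the labels.
4. Label a new point by its nearest kept target point.

**Theorem 5.1.** *Let $T$ be $L$-regular, $R=\operatorname{diam}A$ and $r\le\Delta/(64L)$. Suppose that $p$ and $q$ are $(r,\kappa)$-concentrated on $A$ and $B$ respectively, and that source points within $8r$ of $A_k$ have label $k$. With probability at least $1-4ne^{-\kappa n/48}$, the procedure gives label $k$ to every point within $\Delta/(4L)$ of $B_k$, for every $k$, and runs in time $O\big(n^2(d+L^2R^2/\Delta^2)\big)$.*

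Thus $n=O\big(\kappa^{-1}\log\frac1{\kappa\delta}\big)$ samples suffice for confidence $1-\delta$, and under Assumption 1 the target error is then zero. The distance between the domains plays no role. The dimension and the class proportions affect the sample size only through $\kappa$, which is of order $r^m$ for densities bounded below on $m$-dimensional manifolds.

**Lower bounds.** Both $1/\kappa$ samples and an outlier fraction of order $\kappa$ are the true limits, even for translations.

**Proposition 5.1.** *For each $0<\kappa\le1/1610$ there are two instances satisfying Assumption 1 and the hypotheses of Theorem 5.1, with $K=d=2$, $L=\Delta=1$ and $r=1/64$, such that for every learner and every $n$:*

1. *On one of them, the target error is at least $1/4$ with probability at least $\frac12e^{-1610\kappa n}$.*
2. *If the adversary may replace $1610\kappa n$ target points, then on one of them the target error is at least $1/4$ with probability at least $1/4$.*

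## 6 Related work

**Support and relaxed alignment.** Tong et al. (2022) introduced SSD and its adversarial minimization, with experiments under label shift but no bound on target error. The support-based bounds of Johansson et al. (2019) and Nguyen et al. (2023) contain terms that depend on target labels. The closest guarantee is that of Wu et al. (2019). It covers Lipschitz encoders, but each target cluster must be connected to source points of its class. We share their use of connectedness, and replace overlap by structure on the shift.

**Transport and reweighting.** Courty et al. (2017) proposed optimal transport as a model of domain shift. Tachet des Combes et al. (2020) estimate class weights, with guarantees when the class conditionals are matched. Lee et al. (2019), Rakotomamonjy et al. (2022) and Kirchmeyer et al. (2022) match clusters through distances between their distributions, and the last two assume that the optimal assignment is correct. For $W_2^2$, this holds under a Brenier shift when the reweighting is constant on each class. It can also hold for overlapping classes, which we do not cover. It can fail once densities change within classes (Proposition 4.2). Khodabandeh Yalabadi et al. (2026) measure the gap between estimated and oracle weights in practice. The recent identifiability results of Shrestha et al. (2026) and Syrota et al. (2026) rely on matched distributions.

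**Message passing and games.** For singleton clusters, the recursion in Algorithm 1 is the min-sum algorithm for assignment of Bayati et al. (2008). Wästlund (2012) studied matchings through a closely related game. Our step is to forbid backtracking between clusters while leaving the players free to choose points, which removes all dependence on weights. The link between min-plus inequalities and mean-payoff games is developed by Akian et al. (2012). The averaging device in Proposition 3.1 is standard for monotone homogeneous maps (Gaubert and Gunawardena, 2004). Steps 1 and 2 of Section 5 follow robust single linkage (Chaudhuri and Dasgupta, 2010).

## 7 Conclusion and future work

For connected, disjoint classes under a Brenier shift, the supports determine the labels, and a simple game recovers them under arbitrary reweighting. Our results concern near-minimizers of SSD and Algorithm 1. They do not show that gradient training of a deep encoder reaches such a minimizer, and we report no experiments. Two extensions remain open. One is heavily overlapping classes, where Proposition 2.1 shows that the reweighting must be restricted. The other is partial domain adaptation, where a missing target class removes one of the two directions that our arguments use.

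## A Proofs of the theoretical results

### A.1 Facts about Brenier maps

For $T=\nabla\varphi$, let $\varphi^*$ be the convex conjugate and define

$$g(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0.$$

Since $\varphi$ is differentiable, $g(x,y)=0$ if and only if $y=Tx$. If $T$ is $L$-regular, then $T$ and $T^{-1}=\nabla\varphi^*$ are $L$-Lipschitz, and

$$\frac{|x-T^{-1}y|^2}{2L}\le g(x,y)\le\frac{L|x-T^{-1}y|^2}2,\qquad\frac{|y-Tx|^2}{2L}\le g(x,y)\le\frac{L|y-Tx|^2}2.\tag{3}$$

Indeed, $g(x,y)$ is both the Bregman divergence of $\varphi$ between $x$ and $T^{-1}y$ and that of $\varphi^*$ between $y$ and $Tx$.

### A.2 Proof of Theorem 2.1 and Remark 2.1.1

The pushforward supports are $F(A)$ and $G(B)$, so these sets are equal. Each $G(B_k)$ is connected, so it lies in exactly one of the disjoint compact sets $F(A_i)$, say $F(A_{\tau(k)})$. The sets $G(B_k)$ cover $F(A)$. Hence $\tau$ is onto, it is a permutation, and $G(B_k)=F(A_{\tau(k)})$.

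Suppose that $U=\bigcup_{\tau(k)\ne k}A_k$ is nonempty. For $x\in A_k\subset U$ there is $x'\in A_{\tau(k)}\subset U$ with $F(x')=G(Tx)$. We can therefore choose $x_0,x_1,\ldots\in U$ with $F(x_{t+1})=G(Tx_t)$. The measures $\nu_N=\frac1N\sum_{t<N}\delta_{x_t}$ satisfy

$$G_\sharp T_\sharp\nu_N-F_\sharp\nu_N=\frac1N\big(\delta_{F(x_N)}-\delta_{F(x_0)}\big).$$

Since $U$ is compact, a subsequence converges weakly to a probability measure $\nu$ on $U$. Continuity of the maps gives $G_\sharp T_\sharp\nu=F_\sharp\nu$. ∎

For the remark, suppose that $\tau$ is not the identity. The triangular map $S=G\circ T$ preserves $\nu$. By Poincaré recurrence, some $x\in U$ is a limit of a subsequence of its own orbit. The first coordinate of this orbit is a monotone sequence, hence constant. The second coordinate is then monotone, hence constant, and so on. Thus $Sx=x$, although $S$ moves every point of $U$ to a different class. This is a contradiction. ∎

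### A.3 Proof of Theorem 2.2

Write $T=\nabla\varphi$ and $G=\nabla\psi$. Let $\varepsilon$ be the Hausdorff distance between $G(B)$ and $A$. In statement 1, $\varepsilon=0$.

In statement 2, we claim that $\varepsilon<\Delta/(2L)$. If some $y\in B$ had $\operatorname{dist}(Gy,A)\ge\Delta/(2L)$, then $\operatorname{dist}(Gy',A)\ge\Delta/(4L)$ for all $y'\in\mathbb B(y,\Delta/(4LM))$. This would give $\mathcal D_\triangle(p,G_\sharp q)\ge\kappa\Delta/(4L)$. The same follows if some $x\in A$ had $\operatorname{dist}(x,G(B))\ge\Delta/(2L)$, because $M\ge1$. Compactness gives the claim.

In both cases $\varepsilon<\Delta/2$, so the closed $\varepsilon$-neighborhoods of the $A_k$ are disjoint. The connected set $G(B_k)$ lies in one of them, say that of $A_{\tau(k)}$. Every neighborhood meets $G(B)$, so $\tau$ is a permutation. It remains to show that $\tau$ is the identity.

Otherwise $U=\bigcup_{\tau(k)\ne k}A_k$ is nonempty and compact. Consider the continuous function

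$$w(x)=\psi(Tx)-\varphi^*(Tx)=\psi(Tx)+\varphi(x)-\langle x,Tx\rangle.$$

Let $x_0\in A_k$ maximize $w$ on $U$, and put $y_0=Tx_0$. Choose $x_1\in A_{\tau(k)}\subset U$ with $|Gy_0-x_1|\le\varepsilon$, and put $y_1=Tx_1$. The points $y_0$ and $y_1$ belong to different target classes, so $y_0\ne y_1$. Convexity of $\psi$ and the identity $g(x_1,y_1)=0$ give

$$\psi(y_1)-\psi(y_0)\ge\langle Gy_0,y_1-y_0\rangle,\qquad\varphi^*(y_0)-\varphi^*(y_1)=g(x_1,y_0)-\langle x_1,y_1-y_0\rangle.$$

Adding these,

$$0\ge w(x_1)-w(x_0)\ge g(x_1,y_0)-\varepsilon|y_1-y_0|.\tag{4}$$

In statement 1, (4) is impossible because $\varepsilon=0$ and $g(x_1,y_0)>0$. In statement 2, the geometric mean of the two lower bounds in (3) gives

$$g(x_1,y_0)\ge\frac{|x_1-x_0|\,|y_1-y_0|}{2L}\ge\frac\Delta{2L}|y_1-y_0|>\varepsilon|y_1-y_0|,$$

which also contradicts (4). ∎

### A.4 Proof of Proposition 2.1

Let $O$ be the given ball. Choose a smaller concentric open ball $O'$ in which $\ell$ is still not almost everywhere constant. Let $\chi$ be smooth, compactly supported in $O$, and equal to 1 on $O'$. For small $e\in\mathbb R^d$, the map

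$$T_e=\nabla\big(\tfrac12|x|^2+\chi(x)\langle e,x\rangle\big)$$

is a 2-regular diffeomorphism. It is the identity outside $O$, so it maps $O$ onto itself. Hence $q=p$ has the same null sets as $(T_e)_\sharp p$.

On $O'$ we have $T_e(x)=x+e$. Suppose that $\ell\circ T_e^{-1}=\ell$ almost everywhere for every small $e$. Then $\ell(x+e)=\ell(x)$ for almost every $x\in O'$. The indicator of each label would have zero distributional gradient in $O'$, so $\ell$ would be almost everywhere constant there. This contradiction lets us take $T=T_0$ and $T'=T_e$ for some small $e$. ∎

### A.5 Proof of Theorem 3.1

Renumber the target clusters so that $\sigma$ is the identity. Adding a constant to $c$ leaves every $a_t$ unchanged, so assume $0\le c\le\Omega$.

**Upper bound.** Put $\bar v(x)=\min_y[c(x,y)-v(y)]$. Then $\max\bar v-\min\bar v\le\Omega$. By (1), the minimum defining $\bar v(x)$ is attained in $Y_{i(x)}$, and

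$$c(x,y)-\bar v(x)\ge v(y)+\gamma\qquad\text{whenever }i(x)\ne j(y).\tag{5}$$

Suppose that $a_{t-1}(x,j)\le\bar v(x)+s$ for all $x$ and all $j\ne i(x)$. The minimum defining $b_t(y,j(y))$ involves only such pairs, so (5) gives

$$b_t(y,j(y))\ge v(y)+\gamma-s.$$

For $j\ne i(x)$, the minimum defining $a_t(x,j)$ includes all of $Y_{i(x)}$. Therefore

$$a_t(x,j)\le\min_{y\in Y_{i(x)}}\big[c(x,y)-v(y)\big]-\gamma+s=\bar v(x)+s-\gamma.$$

The hypothesis holds for $a_0$ with $s=-\min\bar v$. Induction gives $a_t(x,j)\le\Omega-t\gamma$ for $j\ne i(x)$.

**Lower bound.** Put $\bar u(y)=\min_x[c(x,y)-u(x)]$, whose range is also at most $\Omega$. Suppose that $b_t(y,i)\le\bar u(y)+s$ for all $y$ and all $i\ne j(y)$. The same argument, using (2), gives

$$a_t(x,i(x))\ge u(x)+\gamma-s,\qquad b_{t+1}(y,i)\le\bar u(y)+s-\gamma\quad(i\ne j(y)).$$

Since $b_1\le\Omega$, we may start with $s=\Omega-\min\bar u$. Hence $b_t(y,i)\le2\Omega-(t-1)\gamma$ for $i\ne j(y)$. As $c\ge0$,

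$$a_t(x,i(x))=\min_{y\notin Y_{i(x)}}\big[c(x,y)-b_t(y,i(x))\big]\ge(t-1)\gamma-2\Omega.$$

**Stopping.** The correct index passes the test in step 3 in every round, so any output is correct. Every other index fails the test once $t>3\Omega/\gamma$. Finally, the algorithm does not depend on $\sigma$, so the aligned permutation is unique. ∎

### A.6 Proof of Proposition 3.1 and Remark 3.1.1

Run Algorithm 1 for at most $\lfloor3\Omega/\gamma\rfloor+1$ rounds. If it does not return a permutation, none is $\gamma$-aligned. Otherwise renumber so that it returns the identity, which is the only candidate. For $f:X\to\mathbb R$, define

$$v_f(y)=\min_{x\notin X_{j(y)}}[c(x,y)-f(x)],\qquad Hf(x)=\min_{y\in Y_{i(x)}}[c(x,y)-v_f(y)].$$

The operator $H$ is order preserving and commutes with adding constants. We use two facts.

(a) *If (1) holds with margin $\gamma$, then $H^t0\le\Omega-t\gamma$ for all $t$.* Indeed, (5) gives $H\bar v\le\bar v-\gamma$, and $0\le\bar v-\min\bar v\le\Omega$.

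(b) *If $H^t0\le-t\gamma'$ for some $t\ge1$ and $\gamma'>0$, then (1) holds with margin $\gamma'$.* Put $f=\min_{0\le s<t}(H^s0+s\gamma')$. Since $H^t0+t\gamma'\le0$,

$$Hf\le\min_{1\le s\le t}(H^s0+s\gamma')-\gamma'\le f-\gamma'.$$

For $y\notin Y_{i(x)}$, the definition of $v_f$ gives $c(x,y)-v_f(y)\ge f(x)\ge Hf(x)+\gamma'$. So $v_f$ is the required offset.

Now take $t=\lfloor2\Omega/\gamma\rfloor+1$ and test whether $H^t0\le-t\gamma/2$. If the test fails, (a) shows that no permutation is $\gamma$-aligned. If it succeeds, (b) supplies an offset with margin $\gamma/2$. Treat (2) symmetrically. Each application of $H$ costs $O(|X||Y|)$ operations. ∎

For the remark, consider the game with minimizer vertices $(x,j)$ and maximizer vertices $(y,i)$. From $(x,j)$ there is an edge to $(y,i(x))$ with reward $c(x,y)$ for each $y\notin Y_j$. From $(y,i)$ there is an edge to $(x,j(y))$ with reward $-c(x,y)$ for each $x\notin X_i$. Its $2t$-step value at $(x,j)$ is $a_t(x,j)$.

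In a finite mean-payoff game, the $s$-step values divided by $s$ converge to the mean-payoff values (Zwick and Paterson, 1996). By Theorem 3.1, their signs reveal the aligned permutation if one exists. To verify this candidate, note that $H$ is also the two-step operator of a mean-payoff game. By (a) and (b), condition (1) holds with a positive margin exactly when $\lim_tH^t0/t$ is negative in every coordinate. The same applies to (2). Solving three games of polynomial size therefore suffices. ∎

### A.7 Proof of Proposition 4.1

By symmetry, it suffices to show that (1) holds for some $v$ and $\gamma>0$ exactly when transport from $X$ to $Y$ can realize $\sigma$.

Suppose that transport can realize $\sigma$. On finite sets, $\beta=\infty$ gives the same feasible plans as a sufficiently large finite $\beta$, so the problem is a feasible, bounded linear program. By strict complementarity (Goldman and Tucker, 1956), there are an optimal plan $\pi$ and dual variables $f,v$ such that

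$$c(x,y)-f(x)-v(y)\ge0,\quad\text{with equality if and only if }\pi(x,y)>0.$$

For $x\in X_i$, the inequality is strict for all $y\notin Y_{\sigma(i)}$. Since $\hat p(x)>0$, it is an equality for some $y\in Y_{\sigma(i)}$. There are finitely many pairs, so (1) holds with a positive margin.

Conversely, assume (1). Let $S(x)$ be a minimizer of $c(x,y)-v(y)$ over $y$, with minimum value $\bar v(x)$. Take any $\hat p>0$, and set $\hat q=S_\sharp\hat p$ and $\beta=0$. The plan induced by $S$ and the pair $(\bar v,v)$ satisfy complementary slackness, so both are optimal. Every optimal plan is then supported where $c=\bar v+v$, which by (1) is inside $\bigcup_iX_i\times Y_{\sigma(i)}$. ∎

### A.8 Proof of Proposition 4.2

We have $|x_1-y_1|^2=65$, $|x_2-y_2|^2=37$ and $|x_1-y_2|^2=|x_2-y_1|^2=50$. For both costs, it follows that

$$c(x_1,y_1)+c(x_2,y_2)>c(x_1,y_2)+c(x_2,y_1).\tag{6}$$

Also, $y_1$ is closer to $x_2$ than to any point of $A_1$, since $\sqrt{50}<\sqrt{82}-1$.

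If an optimal plan sends no mass from $y_1$ to $A_1$, its error is at least $(1-\eta)/2$. Otherwise the capacity of $x_2$ is exhausted, because moving that mass to $x_2$ would lower the cost. Thus $(1+\beta)(1-\eta)/2\le1$. The points other than $x_1$ and $x_2$ then receive total mass at most $(1+\beta)\eta\le2\eta/(1-\eta)$.

By (6), an optimal plan cannot charge both pairs $(y_1,x_1)$ and $(y_2,x_2)$. So for one $k$, all correctly sent mass from $y_k$ goes to points other than $x_1$ and $x_2$. The error is therefore at least

$$\frac{1-\eta}2-\frac{2\eta}{1-\eta}\ge\frac12-3\eta.$$

As $\eta\to0$, the $W_2$ distance between source class $i$ and target class $j$ tends to $|x_i-y_j|$. The last claim follows from (6). ∎

### A.9 Proof of Theorem 5.1

We may assume $\kappa n\ge16$, since otherwise the probability bound is vacuous. Put $\varepsilon=8r\le\Delta/(8L)$.

**Filtering.** Consider one domain, with distribution $\mu$ concentrated on $S$. Choose a maximal subset of $S$ whose pairwise distances exceed $2r$, and call the balls of radius $r$ around its points *net balls*. They are disjoint, so there are at most $1/\kappa$ of them. Chernoff bounds give the following two properties of the sample before corruption, except with probability at most $\kappa^{-1}e^{-\kappa n/8}+ne^{-\kappa n/48}\le2ne^{-\kappa n/48}$.

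- Every net ball contains at least $\kappa n/2$ points.
- Every sample point farther than $5r$ from $S$ has fewer than $\kappa n/8$ other points within distance $4r$.

Assume that both hold in both domains. After corruption, every net ball still contains at least $7\kappa n/16$ uncorrupted points. These are within $2r$ of each other, so they are all kept. Hence every point of $S$ is within $3r$ of a kept point.

Now let $\operatorname{dist}(z,S)>7r$. If $\mathbb B(z,2r)$ contains no uncorrupted point, it contains at most $\kappa n/16$ points. If it contains an uncorrupted point $z'$, then $\operatorname{dist}(z',S)>5r$ and $\mathbb B(z,2r)\subset\mathbb B(z',4r)$. In that case it contains fewer than $1+\kappa n/8+\kappa n/16\le\kappa n/4$ points. Either way, $z$ is not kept. The kept sets $X$ and $Y$ are therefore within Hausdorff distance $\varepsilon$ of $A$ and $B$.

**Clustering.** Let $X_k$ and $Y_k$ be the kept points within $\varepsilon$ of $A_k$ and $B_k$. In either domain the cores are at least $\Delta/L$ apart. Points from different groups are thus at distance at least $\Delta/L-2\varepsilon>2\varepsilon$.

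The closed $\varepsilon$-balls around the points of $X_k$ cover $A_k$, and each of them meets $A_k$. If $X_k$ split into two parts more than $2\varepsilon$ apart, these balls would disconnect $A_k$. The same holds for $Y_k$. Step 2 therefore finds exactly the groups $X_k$ and $Y_k$. Each $X_k$ has at least $7\kappa n/16$ uncorrupted points, all labeled $k$, and at most $\kappa n/16$ corrupted ones. So the majority labels are correct.

**Matching.** For $x\in X_k$, choose $z\in A_k$ with $|x-z|\le\varepsilon$, and then $y\in Y_k$ with $|y-Tz|\le\varepsilon$. Since $g(z,Tz)=0$, (3) gives

$$g(x,y)=g(x,Tz)+g(z,y)-\langle x-z,y-Tz\rangle\le(L+1)\varepsilon^2\le\frac{\Delta^2}{32L}.$$

Likewise, every $y\in Y_k$ has a partner in $X_k$ satisfying this bound.

If $x\in X_i$ and $y\in Y_j$ with $i\ne j$, then $T^{-1}y$ is within $L\varepsilon$ of $A_j$. Hence $|x-T^{-1}y|\ge\Delta-\varepsilon-L\varepsilon\ge3\Delta/4$, and (3) gives

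$$g(x,y)\ge\frac{9\Delta^2}{32L}.$$

The difference $c-g$ has the form $u(x)+v(y)$. With these offsets, the true correspondence is $\gamma$-aligned for $\gamma=\Delta^2/(4L)$, so Algorithm 1 returns it.

Moreover, $\Omega\le2\operatorname{diam}X\operatorname{diam}Y\le2(R+2\varepsilon)(LR+2\varepsilon)\le4LR^2$. The number of rounds is thus $O(L^2R^2/\Delta^2)$, and each takes $O(n^2)$ operations. Computing all distances and costs takes $O(n^2d)$.

**Prediction.** A point within $\Delta/(4L)$ of $B_k$ is within $3\Delta/(8L)$ of $Y_k$, and at least $5\Delta/(8L)$ from every other $Y_j$. It receives label $k$. ∎

### A.10 Proof of Proposition 5.1

Use the circles of Section 4 with $p=\mu_0$, and put $\eta=805\kappa\le1/2$. Define

$$T_\pm(x)=x\pm(3/2,0),\qquad z_\pm=(\pm1/2,0),\qquad q_\pm=(1-\eta)\frac{\delta_{z_+}+\delta_{z_-}}2+\eta\,(T_\pm)_\sharp\mu_0.$$

A ball of radius $r=1/64$ centered on either circle contains an arc of length at least $2r$. It therefore has mass at least $\eta r/(4\pi)\ge\kappa$ under $p$ or $q_\pm$, as appropriate. So both instances satisfy the hypotheses.

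Under $T_+$, the point $z_+$ is in class 1 and $z_-$ is in class 2. Under $T_-$, these labels are reversed. Every classifier thus has error at least $(1-\eta)/2\ge1/4$ on one of the two instances.

With probability $(1-\eta)^n\ge e^{-2\eta n}$, all target points come from the atomic part. Given this event, the data have the same law in both instances. Hence in one instance the learner has error at least $1/4$ with conditional probability at least $1/2$. This proves statement 1.

By Markov's inequality, with probability at least $1/2$ no more than $2\eta n$ target points come from the non-atomic part. On this event, let the adversary replace each of them by an independent uniform draw from $\{z_+,z_-\}$. The conditional law of the data is again the same in both instances, which proves statement 2. ∎
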